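# Optimal semiparametric curve alignment for smooth and rough shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $M+1$ shifted copies of an unknown curve are sampled at $n$ points in Gaussian noise. For a Lipschitz curve and $M\gtrsim n$, Trigano, Isserles and Ritov showed that the proportion of shifts missed by more than $2n^{-\delta}$ can be made $O(n^{-(1-2\delta)})$ for $\delta<1/2$. We determine the best possible accuracy for curves whose modulus of continuity is of order $h^\alpha$, $0<\alpha\le1$. Our upper and lower bounds match up to constants for all $n$, $M$, noise levels and confidence levels, apart from a logarithmic factor at $\alpha=1/4$. The upper bounds are attained by a coarse-to-fine algorithm that is given neither $\alpha$ nor the confidence level. When $M\gtrsim n$, the optimal expected proportion is $\exp(-\Theta(n^{1-2\alpha\delta}))$ for every $\delta<\min\{1,1/(2\alpha)\}$. Rough curves can therefore be aligned faster than $n^{-1/2}$, and the bounds show how many copies are needed to obtain the full gain. For Lipschitz curves we also find the exact constant in the exponent that is achievable with probability tending to one.

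**Index Terms:** curve alignment, shift estimation, minimax rates, aliasing, adaptive estimation.

## I. Introduction

This paper concerns the alignment of $M+1$ noisy copies of one curve. The data are
$$y_j(t_i)=s(t_i-\theta_j)+\sigma\varepsilon_j(t_i),\qquad t_i=\frac{2\pi(i-1)}n,\quad i=1,\dots,n,\quad j=0,\dots,M,\tag{1}$$
where the periodic shape $s$ is unknown, $\theta_0=0$, and $\theta_1,\dots,\theta_M$ are to be estimated. The model describes, for instance, segmented heart cycles or neural spikes, which must be aligned before they are averaged. We judge an estimator by its proportion of misaligned curves,
$$\Pi(t)=\frac1M\sum_{j=1}^M\mathbf 1\{|\hat\theta_j-\theta_j|>t\}.$$

Trigano, Isserles and Ritov [1] align a block of $K$ curves with a criterion built on the periodogram. Their main result, [1, Theorem 3.1], takes $s$ Lipschitz, $n,K\to\infty$ and $n/K$ bounded. It states that, for $0<\delta<1/2$ and with probability tending to one, the proportion of the block with error above $2n^{-\delta}$ is $O(n^{-(1-2\delta)})$. They expect their method to work for discontinuous curves as well, but do not analyse that case.

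The other guarantees we know for (1) with an unknown shape are also on the scale $n^{-1/2}$. Asymptotic normality and efficiency for fixed $M$ are treated in [2], [3]. Castillo and Loubes [4] prove a deviation bound at thresholds of order $\sqrt{\log n/n}$ for symmetric $C^2$ shapes. Bigot and Gendre [5] obtain mean squared error $O(1/n)$ for shapes with two derivatives when $M\lesssim n^{1/6}$. A lower bound of that order for smooth shapes is in [6].

Faster rates are possible when the shape is irregular and known [7], [8]. This led Arias-Castro and Zheng [8, Section 6.5] to suggest that the rate of [1]–[3] is suboptimal for discontinuous shapes. For Gaussian random signals, information bounds go back to the literature on time delays [9]. Aguerrebere et al. [10] give such bounds for several band-limited images, show that they depend on the number of images, and study their attainability numerically. For two noisy Brownian motions with a small lag, the local rate $n^{-3/4}$ appears in [11]. Recent sharp results on multireference alignment [12], [13] concern labels in a finite group, so that accuracy between sampling points is not at issue.

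Our contribution is the minimax accuracy in (1) as a function of $n$, $M$, $\sigma$, the confidence level and the roughness $\alpha\in(0,1]$ of the shape (Theorems 3.1 and 3.2). The setting of [1] is $\alpha=1$, and a pulse with a jump has $\alpha=1/2$. With a new estimator, we improve [1, Theorem 3.1] in three ways.

- For bounded $n/M$, the bound $n^{-(1-2\delta)}$ becomes $\exp(-cn^{1-2\alpha\delta})$, and the range of $\delta$ grows to $\delta<\min\{1,1/(2\alpha)\}$. The power of $n$ in the exponent is optimal.
- The condition on $M$ is removed, and the cost of having few curves is determined. For $\alpha=1/2$ and fixed $\sigma$, the minimax error is of order $n^{-1}+n^{-3/4}M^{-1/4}$.
- Under the assumptions of [1], the best proportion achievable with probability tending to one is $\exp\{-(2+o(1))\|s'\|^2n^{1-2\delta}/\sigma^2\}$ (Theorem 3.3).

Section II gives the assumptions and the algorithm. Section III contains the upper and lower bounds, and Section IV applies them at a fixed noise level. The longer proofs are collected in the appendix.

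## II. Estimation of the shifts

### A. Assumptions

We write $\|g\|_p$ for the $L^p$ norm under the measure $dt/2\pi$ on $[0,2\pi]$, and $\|g\|=\|g\|_2$. Define
$$\Delta(h)=\|s(\cdot+h)-s\|,\qquad \tau(s;h)=\Big\|\,t\mapsto\sup_{u,v\in(t-h,t+h)}|s(u)-s(v)|\,\Big\|.$$
The second quantity is an averaged modulus of smoothness [14]. It controls the sampling error without requiring continuity. It is subadditive in $s$, and $\Delta(h)\le\tau(s;|h|)$.

Fix $T\in(0,2\pi)$, $a,L>0$ and $\mathcal A=[\alpha_0,\alpha_1]\cup\{1\}$, where $0<\alpha_0<\alpha_1<1$ are arbitrary. Let $n\ge3$ and $M\ge1$.

**(H-1)** $\theta_0=0$ and $\theta_1,\dots,\theta_M\in[0,T]$. The shifts are deterministic, or random and independent of the noise.

**(H-2)** For some $\alpha\in\mathcal A$, the shape belongs to the class $\mathcal S_\alpha$ of bounded measurable $2\pi$-periodic real functions with
$$\tau(s;h)\le Lh^\alpha\quad(h>0),\qquad \Delta(h)\ge a|h|^\alpha\quad(|h|\le T).$$

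**(H-3)** The $\varepsilon_j(t_i)$ are independent standard normal variables, and $\sigma>0$ is known.

*Remark 2.1.* In [1], $s\ne0$ is Lipschitz and supported in $[0,T_s]$, with $T+T_s<2\pi$. A shift by $0<|h|\le T$ changes the support, so $\Delta(h)>0$. Moreover $\Delta$ is continuous and $\Delta(h)/|h|\to\|s'\|>0$ as $h\to0$. Hence $s\in\mathcal S_1$ for suitable $a,L$. If such a pulse is instead piecewise Lipschitz with at least one jump, then $\Delta^2$ and $\tau^2$ are both of order $h$ near zero, and $s\in\mathcal S_{1/2}$. A cusp $|t-t_0|^\gamma$ with $0<\gamma<1/2$ gives $\alpha=\gamma+1/2$.

Put $\eta=\sigma/\sqrt n$. For a confidence level $1-e^{-x}$, with $x\ge1$, let
$$d=\max\{\eta\sqrt x,\ n^{-\alpha}\},\qquad q=\eta^2\sqrt{x/M}.$$
Note that $q\le d^2$. The rate of this paper is
$$r_\alpha(x)=\begin{cases}\max\big\{d^{1/\alpha},\ d\,(q/d)^{(2-2\alpha)/(2\alpha+1)}\big\},&\alpha>1/4,\\[2pt] \max\big\{d^{1/\alpha},\ q^{2/(4\alpha+1)}\big\},&\alpha\le1/4.\end{cases}\tag{2}$$
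The two expressions agree at $\alpha=1/4$. The associated frequency is
$$\nu_\alpha(x)=\begin{cases}\min\big\{d^{-1/\alpha},\ (d/q)^{2/(2\alpha+1)}\big\},&\alpha>1/4,\\[2pt] \min\big\{d^{-1/\alpha},\ q^{-2/(4\alpha+1)}\big\},&\alpha\le1/4.\end{cases}\tag{3}$$
Thus $r_\alpha=d\,\nu_\alpha^{\alpha-1}$ in the first case and $r_\alpha=1/\nu_\alpha$ in the second.

### B. Computation of the shift estimators

The algorithm uses an integer $Q$ and constants $c_0,\Lambda_0,C_2$. They are fixed in the proofs and depend only on $(a,L,T,\alpha_0,\alpha_1)$. Let
$$Y_{k,j}=\frac1n\sum_{i=1}^ny_j(t_i)e^{-\mathrm ikt_i},\qquad N_\ell=Q^\ell,\qquad B_\ell=\{k\in\mathbb N:N_\ell\le k<N_{\ell+1}\}.$$
Only bands with $N_{\ell+1}\le n/2$ are used. We keep $\theta_0^{(\ell)}=0$ throughout and break ties by taking the smallest minimizer.

**Step 1: coarse alignment.** For $j\ge1$, set
$$\theta_j^{(0)}=\operatorname*{argmin}_{\theta\in[0,T]}\sum_{1\le k<Q}|e^{\mathrm ik\theta}Y_{k,j}-Y_{k,0}|^2.\tag{4}$$

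**Step 2: refinement.** Let $J_j=\{1,\dots,M\}\setminus\{j\}$ if $M\ge2$, and $J_1=\{0\}$ if $M=1$. At stage $\ell\ge1$, put $X_{k,m}=e^{\mathrm ik\theta_m^{(\ell-1)}}Y_{k,m}$. For each $j\ge1$ define
$$S_k=\frac1{|J_j|}\sum_{l\in J_j}X_{k,l},\qquad F_m(u)=\sum_{k\in B_\ell}k\operatorname{Im}\big(e^{\mathrm iku}X_{k,m}\overline{S_k}\big),\quad m\in\{0,j\}.$$
Let $\hat u_m$ minimize $|F_m(u)|$ over $|u|\le1/(2N_{\ell+1})$, except that $\hat u_0=0$ when $M=1$. Set
$$\theta_j^{(\ell)}=\theta_j^{(\ell-1)}+\hat u_j-\hat u_0.$$
Curves $j$ and $0$ are compared with the same template $S$, so the error in the position of that template cancels.

**Step 3: choice of the stage.** Let $\Lambda(x)=\min\{n,1/(\eta\sqrt x)\}$, and let $\mathcal X$ be the finite set of $x\in\{1,2,4,\dots\}$ with $\Lambda(x)\ge\Lambda_0$. For $x\in\mathcal X$, take the largest $\ell_0$ with $N_{\ell_0}\le\Lambda(x)^{1/2}$. Let $\hat\alpha=\hat\alpha(x)$ be the point of $\mathcal A$ nearest to
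$$-\frac{\log\hat E}{2\log N_{\ell_0}},\qquad\text{where }\hat E=\sum_{k\in B_{\ell_0}}|Y_{k,0}|^2.$$
If $\hat\alpha=1$, put $\hat\ell=0$. Otherwise let $\hat\ell$ be the largest $\ell$ with $N_\ell\le c_0\nu_{\hat\alpha}(x)$. Let $I_j(x)$ be the closed interval with centre $\theta_j^{(\hat\ell)}$ and radius $C_2r_{\hat\alpha}(x)$.

Finally, take the smallest $x\in\mathcal X$ for which $\bigcap_{x'\in\mathcal X,\,x'\ge x}I_j(x')$ is nonempty. The estimator $\hat\theta_j$ is the midpoint of this intersection, projected on $[0,T]$. If $\mathcal X$ is empty, set $\hat\theta_j=0$.

*Remark 2.2.* Several ingredients are classical. Criterion (4) is a two-curve version of that in [2]. Step 2 combines band-limited cross-correlation [9] with frequency marching [15], [16]. Estimating $\alpha$ from a two-sided regularity condition follows [17]. The intersection of intervals is Lepski's device, used as in [18] to treat all confidence levels together.

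## III. Theoretical aspects

In the upper bounds we condition on the shifts, and $c,C$ denote positive constants that depend only on $(a,L,T,\alpha_0,\alpha_1)$. Let $c_k$, $k\ge1$, be the Fourier coefficients of $s$. For $1\le k<n/2$,
$$Y_{k,j}=e^{-\mathrm ik\theta_j}(c_k+A_{k,j}+\eta Z_{k,j}).\tag{5}$$
Here the $Z_{k,j}$ are independent circular complex normal variables with $\mathbb E|Z_{k,j}|^2=1$, and $A_{k,j}$ is the deterministic aliasing error. Write $E_\ell=\sum_{k\in B_\ell}|c_k|^2$.

**Proposition 3.1.** *One can fix $Q$, with $Q^{2\alpha_0}\ge2$, so that under (H-2):*

1. $\sum_{1\le k<n/2}|A_{k,j}|^2\le Cn^{-2\alpha}$ *for every $j$;*
2. $E_\ell\le CN_\ell^{-2\alpha}$ *for all $\ell$, and also* $E_\ell\ge cN_\ell^{-2\alpha}$ *if $\alpha<1$;*
3. $\sum_{1\le k<Q}|c_k|^2|e^{\mathrm ikh}-1|^2\ge ch^2$ *for $|h|\le T$.*

The proof is in Appendix A.

The analysis is expressed through
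$$\rho_\alpha(N,x)=dN^\alpha+qN^{2\alpha+1/2}.$$
For $\lambda\ge1$, the definitions give
$$\rho_\alpha(N,\lambda x)\le\sqrt\lambda\,\rho_\alpha(N,x),\qquad \rho_\alpha(N/\lambda,x)\le\lambda^{-\alpha}\rho_\alpha(N,x),\qquad r_\alpha(\lambda x)\le\lambda^{1/(2\alpha)}r_\alpha(x).\tag{6}$$
At $\nu=\nu_\alpha(x)$, both terms of $\rho_\alpha$ are at most one. If $\alpha>1/4$, the second is also at most the first. Hence
$$\rho_\alpha(\nu,x)\le2,\qquad \rho_\alpha(\nu,x)/\nu\le2r_\alpha(x).\tag{7}$$

### A. Heuristic argument

This paragraph explains (2) and is not used in the proofs. In a band of frequencies of order $N$, the noise-free part of $F_m$ has slope of order $N^{2-2\alpha}$. Noise and aliasing, multiplied by the signal, perturb it by $dN^{1-\alpha}$. The product of the noise in the curve and the noise in the template adds $qN^{3/2}$. The band therefore locates a curve to within $\rho_\alpha(N,x)/N$, provided that this is less than a wavelength, that is, $\rho_\alpha\lesssim1$. Optimizing over $N$ gives (3) and (2). The second contribution to the error is $qN^{2\alpha-1/2}$, whose monotonicity changes at $\alpha=1/4$.

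### B. Error after each stage

Let $e_j^{(\ell)}=\theta_j^{(\ell)}-\theta_j$. Curve $m$ is called *locked* for stage $\ell\ge1$ if $|e_m^{(\ell-1)}|\le1/(20N_{\ell+1})$. Put $\beta=1/(20Q)$. Let $\mathcal G_{j,\ell}$ be the event that curve $j$ is locked for stage $\ell$ and at most $\beta|J_j|$ curves of $J_j$ are not. Let $\mathcal G_{j,0}$ be the sure event. In the next two propositions, either $\alpha<1$ or $\ell=0$.

**Proposition 3.2.** *There is a constant $C_1$ such that, if $N_{\ell+1}\le n/2$, $x\ge1$ and $\rho_\alpha(N_\ell,x)\le1$, then*
$$\mathbb P\big(\mathcal G_{j,\ell}\cap\{|e_j^{(\ell)}|>C_1\rho_\alpha(N_\ell,x)/N_\ell\}\big)\le e^{-x}.$$

The proof is in Appendix B.

The template tolerates a fixed proportion of unlocked curves. No union bound over the curves is therefore needed, and the next result holds for arbitrarily large $M$.

**Proposition 3.3.** *Let $\rho_*=\min\{1/(2Q),1/(20Q^2C_1)\}$. If $x\ge1$ and $\rho_\alpha(N_\ell,x)\le\rho_*$, then stage $\ell$ is defined and, for every $j$,*
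$$\mathbb P\big(|e_j^{(\ell)}|>C_1\rho_\alpha(N_\ell,x)/N_\ell\big)\le Ce^{-x}.$$

The proof is in Appendix C.

### C. Accuracy of the alignment algorithm

**Theorem 3.1.** *Under (H-1)–(H-3), the estimator of Section II-B satisfies, for all $n\ge3$, $M\ge1$, $\sigma>0$ and $1\le j\le M$,*
$$\mathbb P\big(|\hat\theta_j-\theta_j|>Cr_\alpha(x)\big)\le e^{-x}\qquad\text{for every }x\ge1.\tag{8}$$
*After enlarging $C$, it also satisfies*
$$\mathbb P\big(\Pi(Cr_\alpha(x))>e^{-x}\big)\le e^{-x},\qquad \mathbb E|\hat\theta_j-\theta_j|\le Cr_\alpha(1).\tag{9}$$

*Proof.* Fix $x\in\mathcal X$ and write $\Lambda=\Lambda(x)$. For every exponent in $\mathcal A$ we have $\Lambda^{-1}\le d\le\Lambda^{-\alpha_0}$. Since $q\le d^2$, it follows that
$$\Lambda^{2\alpha_0/3}\le\nu_\alpha(x)\le\min\{n,\Lambda^{1/\alpha_0}\}.$$
Step 3 is thus well defined once $c_0\le1/(2Q)$ and $\Lambda_0\ge\max\{4Q^2,c_0^{-3/(2\alpha_0)}\}$.

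*Estimation of $\alpha$.* Put $N=N_{\ell_0}\in(\Lambda^{1/2}/Q,\Lambda^{1/2}]$. By (5), Proposition 3.1 and Gaussian concentration, with probability at least $1-e^{-x}$,
$$|\hat E^{1/2}-E_{\ell_0}^{1/2}|\le C(n^{-\alpha}+\eta\sqrt N+\eta\sqrt x)\le CN^{-\alpha}(\Lambda^{-\alpha_0/2}+\Lambda^{-1/4}).$$
Call this event $\mathcal E_x$, and take $\Lambda_0$ large. On $\mathcal E_x$ we have $\hat E\le CN^{-2\alpha}$, and also $\hat E\ge cN^{-2\alpha}$ if $\alpha<1$. Consequently $\hat\alpha=1$ if $\alpha=1$, and otherwise
$$\hat\alpha\in[\alpha_0,\alpha_1],\qquad|\hat\alpha-\alpha|\le C/\log\Lambda.\tag{10}$$

*Stability in $\alpha$.* Let $\Gamma=\Lambda^{3/\alpha_0}$. Replacing $n^{-\alpha}$ by $\min\{n,\Gamma\}^{-\alpha}$ does not change $d$, because $n>\Gamma$ implies $\eta\sqrt x=1/\Lambda$. Replacing $q$ by $\max\{q,1/\Gamma\}$ does not change either expression in (3), because both equal $d^{-1/\alpha}$ when $q\le1/\Gamma$. It therefore does not change (2).

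After these replacements, all bases of the powers lie in $[1/\Gamma,\Gamma]$. So the logarithms of $d$, of $r_\alpha(x)$ and of each expression in (3) are Lipschitz functions of $\alpha\in[\alpha_0,\alpha_1]$, with constant $C\log\Lambda$. The same holds for $\log\rho_\alpha(N,x)$ when $1\le N\le\Gamma$. Under (10), each of these quantities changes by a bounded factor when $\alpha$ is replaced by $\hat\alpha$.

*Coverage.* Suppose that $\alpha<1$ and that $\mathcal E_x$ holds. By (6) and (7),
$$\rho_\alpha(N_{\hat\ell},x)\le C\rho_{\hat\alpha}(N_{\hat\ell},x)\le2Cc_0^{\alpha_0}.$$
The constant does not depend on $c_0$, so we fix $c_0$ to make the right side at most $\rho_*$. Since $N_{\hat\ell}>c_0\nu_{\hat\alpha}(x)/Q$, inequality (7) also gives, for a suitable $C_2$,
$$C_1\rho_\alpha(N_{\hat\ell},x)/N_{\hat\ell}\le C_2r_{\hat\alpha}(x)\le Cr_\alpha(x).$$
Furthermore, $N_{\hat\ell}$ is within a bounded factor of one of the two expressions in (3), evaluated at the true $\alpha$. Thus $\hat\ell$ belongs to a deterministic set of bounded cardinality. Apply Proposition 3.3 to each member of that set satisfying $\rho_\alpha(N_\ell,x)\le\rho_*$. This gives
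$$\mathbb P\big(\theta_j\in I_j(x)\text{ and }I_j(x)\text{ has length at most }Cr_\alpha(x)\big)\ge1-Ce^{-x}.\tag{11}$$
If $\alpha=1$, then $\hat\ell=0$ on $\mathcal E_x$, and $\rho_1(1,x)\le2d=2r_1(x)\le2/\Lambda_0\le\rho_*$. So (11) holds in this case too.

*All confidence levels.* Sum the failure probabilities in (11) over $x'\in\mathcal X$ with $x'\ge x$. With probability at least $1-C_3e^{-x}$, where $C_3\ge1$, all these intervals contain $\theta_j$ and have the stated lengths. The selected intersection is then contained in $I_j(x)$, so $|\hat\theta_j-\theta_j|\le Cr_\alpha(x)$.

For an arbitrary $x\ge1$, let $x'$ be the smallest power of two with $x'\ge x+\log C_3$. By (6), $r_\alpha(x')\le Cr_\alpha(x)$. If $x'\in\mathcal X$, this proves (8). Otherwise $r_\alpha(x')\ge\Lambda_0^{-1/\alpha_0}$, and (8) follows from $|\hat\theta_j-\theta_j|\le T$.

Finally, (8) at level $2x$ and Markov's inequality give the first part of (9). Integrating (8), with $r_\alpha(x)\le x^{1/(2\alpha)}r_\alpha(1)$, gives the second. ∎

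### D. Optimality

In this subsection constants depend only on $(\alpha,a,T)$. We assume $L\ge C(\alpha,T)\,a$. Some condition of this kind is needed, since $\mathcal S_\alpha$ is empty when $L<a$. Estimators may depend on $\alpha$ and on the confidence level.

**Proposition 3.4.** *There is $\kappa_0>0$ with the following property. Let $0<\alpha\le1$, $0<h\le T/4$ and $N\in\{1,2,4,\dots\}$. Suppose that $N=1$ or $hN^{1-\alpha}\le\kappa_0n^{-\alpha}$. Put*
$$\mathcal K=\sum_{N\le k<n/2}\min\{1,k^2h^2\}\,\min\Big\{\frac{k^{-1-2\alpha}}{\eta^2},\ \frac{Mk^{-2-4\alpha}}{\eta^4}\Big\},$$
*where all terms with $k\ge2$ are omitted if $\alpha=1$. For every estimator there are $s\in\mathcal S_\alpha$ and a density $f\le4/T$ on $[0,T]$ such that, for independent shifts with density $f$,*
$$\mathbb P\big(\Pi(h/2)\ge1/2\big)\ge e^{-C\mathcal K}/16.$$

The proof is in Appendix D. For small $kh$, the summand has the form of the Fisher information for Gaussian signals in [9], [10]. The frequencies below $N$ are absent because aliasing can hide their displacement completely.

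Let $\underline r_\alpha=r_\alpha$ for $\alpha\neq1/4$, and $\underline r_{1/4}=\max\{d^4,\ q/\sqrt{\log(e+q/d^4)}\}$.

**Theorem 3.2.** *Let $0<\alpha\le1$, $n\ge3$, $M\ge1$, $\sigma>0$ and $x\ge1$. For every estimator there are $s\in\mathcal S_\alpha$ and a shift density $f\le4/T$ on $[0,T]$ such that*
$$\mathbb P\Big(\Pi\big(c\min\{1,\underline r_\alpha(x)\}\big)\ge\tfrac12\Big)\ge\frac{e^{-x}}{16}.$$

*Proof.* For each term of $\underline r_\alpha(x)$, truncated at one, we give an admissible pair $(h,N)$ with $h$ of that order and $C\mathcal K\le x$. The largest such $h$ proves the theorem. Below, $\kappa$ is a small constant. Note that $M/\eta^4=x/q^2$ and $d^{1/\alpha}=\max\{(\eta\sqrt x)^{1/\alpha},1/n\}$.

(a) Take $N=1$ and $h=\kappa\min\{1,(\eta\sqrt x)^{1/\alpha}\}$. Then $\mathcal K\le Ch^{2\alpha}/\eta^2\le C\kappa^{2\alpha}x$.

(b) Take $N\in[n/2,n)$ and $h=\kappa/n$. This pair is admissible and $\mathcal K=0$. Cases (a) and (b) settle $\alpha=1$.

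(c) If $\alpha<1/4$, take $N=1$ and $h=\kappa\min\{1,q^{2/(4\alpha+1)}\}$. Then $\mathcal K\le Cxq^{-2}h^{1+4\alpha}\le C\kappa x$.

(d) Let $1/4\le\alpha<1$. By (a) we may assume $d\le1$. Then $\mu=(d/q)^{2/(2\alpha+1)}\ge1$, and the second term of (2) is
$$r'=d\mu^{\alpha-1}=q\mu^{2\alpha-1/2}\le1.$$
Consider $h\le\kappa r'$. If $d=\eta\sqrt x$, take $N=1$. The frequencies $k<\mu$ then contribute at most $Ch^2\mu^{2-2\alpha}/\eta^2\le C\kappa^2x$. If $d=n^{-\alpha}$, take $N\in[\mu,2\mu)$. This is admissible because $hN^{1-\alpha}\le2\kappa n^{-\alpha}$, and those frequencies contribute nothing.

In both cases, the frequencies $k\ge\mu$ contribute at most
$$\frac x{q^2}\sum_{k\ge\mu}\min\{1,k^2h^2\}\,k^{-2-4\alpha}.$$
For $\alpha>1/4$ and $h=\kappa r'$, this is at most $Cxq^{-2}h^2\mu^{1-4\alpha}=C\kappa^2x$. For $\alpha=1/4$ it is at most $Cxq^{-2}h^2\log(e+1/(h\mu))$. In that case $r'=q$ and $q\mu=(d^4/q)^{1/3}$. The choice $h=\kappa q/\sqrt{\log(e+q/d^4)}$ then gives the bound $C\kappa^2\log(e/\kappa)\,x$. ∎

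### E. The exact exponent for Lipschitz shapes

**Theorem 3.3.** *Assume (H-1) and (H-3). Fix $\sigma$, a Lipschitz shape $s\in\mathcal S_1$, $\delta\in(0,1/2)$ and $\gamma\in(0,1)$. Put $\Psi_n=2\|s'\|^2n^{1-2\delta}/\sigma^2$, and let $n\to\infty$.*

1. *For any sequence $M=M_n\ge1$, the estimator (4) with $Q$ replaced by $\lceil\log n\rceil$ satisfies $\Pi(2n^{-\delta})\le e^{-(1-\gamma)\Psi_n}$ with probability tending to one.*
2. *Suppose that the shifts are independent with a fixed density $f$, and that $M_n\ge e^{(1+\gamma)\Psi_n}$. Then every estimator, even one given $s$ and $f$, satisfies $\Pi(2n^{-\delta})\ge e^{-(1+\gamma)\Psi_n}$ with probability tending to one.*

The proof is in Appendix E. The estimator in part 1 needs only $T$. A condition on $M_n$ is necessary in part 2: if $M_n<e^{(1-\gamma)\Psi_n}$, part 1 shows that with high probability no curve is misaligned.

### F. Consequence for the density estimator

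Let $\hat f(t)=(Mw)^{-1}\sum_{j\ge1}\psi((t-\hat\theta_j)/w)$, with a Lipschitz kernel $\psi$ and bandwidth $w$. Let $f^*$ be the same expression computed from the true shifts. By (9),
$$\mathbb E\|\hat f-f^*\|_\infty\le C\|\psi'\|_\infty\,r_\alpha(1)/w^2.$$
The plug-in estimator therefore inherits the consistency of $f^*$ whenever $r_\alpha(1)=o(w^2)$.

## IV. Applications

In this section $\sigma$ is fixed and constants may depend on it. Statements of optimality assume $L\ge C(\alpha,T)\,a$.

### A. The proportion of misaligned curves

**Corollary 4.1.** *Assume (H-1)–(H-3), and let $0<\delta<\min\{1,1/(2\alpha)\}$. Suppose that $n/M$ is bounded or that $\alpha=1$. For large $n$, the estimator of Section II-B satisfies*
$$\mathbb E\,\Pi(2n^{-\delta})\le\exp(-2cn^{1-2\alpha\delta}).$$
*In particular, $\Pi(2n^{-\delta})\le\exp(-cn^{1-2\alpha\delta})$ with probability tending to one. For every estimator, the worst-case expectation is at least $\exp(-Cn^{1-2\alpha\delta})$.*

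*Proof.* We have $d^2\ge\sigma^2x/n$ and $d^{1/(2\alpha)}\ge n^{-1/2}$. If $n/M$ is bounded, then $q\le C\sqrt x\,n^{-3/2}\le Cd^{2+1/(2\alpha)}$. Substitution in (2) gives $r_\alpha(x)\asymp(x/n)^{1/(2\alpha)}+1/n$. For $\alpha=1$ this holds for every $M$. Apply Theorem 3.1 with $x$ a small multiple of $n^{1-2\alpha\delta}$, and Theorem 3.2 with $x$ a large multiple of it. ∎

### B. The number of curves

Take $x=1$ in Theorems 3.1 and 3.2. At $\alpha=1/4$ the ratio $q/d^4$ is then bounded, so the logarithm disappears. The minimax value of $M^{-1}\sum_j\mathbb E|\hat\theta_j-\theta_j|$ has the following order.

| Roughness | Minimax error | Order of $M$ needed for the best rate |
|---|---|---|
| $\alpha=1$ | $n^{-1/2}$ | $1$ |
| $\frac12\le\alpha<1$ | $n^{-1/(2\alpha)}\big[1+(n^{1/(2\alpha)}/M)^{(1-\alpha)/(2\alpha+1)}\big]$ | $n^{1/(2\alpha)}$ |
| $\frac14<\alpha<\frac12$ | $n^{-1}\big[1+(n^{4\alpha-1}/M)^{(1-\alpha)/(2\alpha+1)}\big]$ | $n^{4\alpha-1}$ |
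| $0<\alpha\le\frac14$ | $n^{-1}$ | $1$ |

### C. Discussion

For every $\alpha<1$, two curves already give a rate faster than $n^{-1/2}$. For $1/4<\alpha<1$, aligning each curve to the reference using only that pair is suboptimal whenever both $n$ and $M$ tend to infinity. The last column of the table is largest at $\alpha=1/2$, where it equals $n$. So the condition $M\gtrsim n$ of [1] is unnecessary for Lipschitz shapes, but it is exactly what is needed to reach the best rate for all $\alpha$. Under that condition, an unknown pulse with a jump is aligned with mean error $O(1/n)$. This confirms the suggestion in [8].

The results have the following limits. At $\alpha=1/4$ and $q\gg d^4$, the bounds differ by the factor $\sqrt{\log(e+q/d^4)}$, and we have not closed this gap. Theorem 3.2 concerns the whole periodic class $\mathcal S_\alpha$ and unknown bounded shift densities. A smaller class, such as pulses with isolated jumps, may allow better rates when $M$ is small. The algorithm needs $\sigma$ and the class constants, and we have not studied it numerically. We make no claim about the periodogram estimator of [1] itself.

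## V. Conclusion

The accuracy of alignment with an unknown shape is governed by the noise in each curve, by aliasing, and by the noise remaining in a template built from the other curves. Formula (2) gives their combined effect, and one coarse-to-fine estimator attains it at all confidence levels. The polynomial bound of [1] on the proportion of misaligned curves is replaced by an exponential bound of optimal order, which extends to rough and discontinuous shapes.

## Appendix

For vectors indexed by frequency, $|\cdot|$ denotes the Euclidean norm.

### A. Proof of Proposition 3.1

*Part 1.* Let $g=s(\cdot-\theta_j)$. Let $\tilde g$ be the periodic step function equal to $g(t_i)$ on $[t_i-\pi/n,t_i+\pi/n)$. Let $\bar g(t)$ be the mean of $g$ over $[t-\pi/n,t+\pi/n]$. Both $\tilde g(t)$ and $\bar g(t)$ lie between the infimum and the supremum of $g$ on $(t-2\pi/n,t+2\pi/n)$. Hence $\|\tilde g-\bar g\|\le\tau(s;2\pi/n)$.

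The $k$th Fourier coefficient of $\tilde g-\bar g$ is
$$\frac{\sin(k\pi/n)}{k\pi/n}\,e^{-\mathrm ik\theta_j}A_{k,j}.$$
The first factor is at least $2/\pi$ for $1\le k<n/2$, so Parseval's identity proves the claim.

*Part 2.* We have $\Delta(h)^2=4\sum_{k\ge1}|c_k|^2(1-\cos kh)$. Averaging over $h\in[0,2/N]$ gives, for every real $N>0$,
$$\sum_{k\ge N}|c_k|^2\le2L^2N^{-2\alpha}.\tag{12}$$
This is the upper bound. For $\alpha<1$, writing $k^2=\int_0^k2v\,dv$ and using (12) gives
$$\sum_{1\le k<N}k^2|c_k|^2\le\frac{2L^2N^{2-2\alpha}}{1-\alpha}.$$
Take $Q\ge T^{-2}$ and $h=1/(N_\ell\sqrt Q)$. Splitting the series for $\Delta(h)^2$ at $N_\ell$ and $N_{\ell+1}$ yields
$$a^2h^{2\alpha}\le8E_\ell+L^2h^{2\alpha}\Big(\frac{4Q^{-(1-\alpha)}}{1-\alpha}+16Q^{-\alpha}\Big).$$
For large $Q$, the last term is at most $a^2h^{2\alpha}/2$, uniformly in $\alpha\in[\alpha_0,\alpha_1]$. This proves the lower bound.

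*Part 3.* Put $\Delta_Q(h)^2=2\sum_{1\le k<Q}|c_k|^2|e^{\mathrm ikh}-1|^2$. For $T/2\le|h|\le T$ and large $Q$, (12) gives
$$\Delta_Q(h)^2\ge a^2(T/2)^{2\alpha}-16L^2Q^{-2\alpha}\ge c.$$
For $0<|h|\le T$, take $m=\lfloor T/|h|\rfloor$. Then $m|h|\in[T/2,T]$, and the triangle inequality gives $\Delta_Q(h)\ge\Delta_Q(mh)/m\ge c|h|$. ∎

### B. Proof of Proposition 3.2

Write $\rho=\rho_\alpha(N_\ell,x)$. Condition on the $Z_{k,m}$ with $k<N_\ell$. They determine the earlier stages and the event $\mathcal G_{j,\ell}$, and they are independent of the noise in $B_\ell$. Let $\|\cdot\|_{(x)}$ be the conditional $L^x$ norm. By Markov's inequality, it suffices to show that
$$\|e_j^{(\ell)}\|_{(x)}\le C\rho/N_\ell\quad\text{on }\mathcal G_{j,\ell}.\tag{13}$$

*Stage zero.* Let $w_m=(A_{k,m}+\eta Z_{k,m})_{1\le k<Q}$. At $\theta=\theta_j+u$, the square root of criterion (4) differs from $|(c_k(e^{\mathrm iku}-1))_{1\le k<Q}|$ by at most $|w_j|+|w_0|$. Comparing the minimizer with $u=0$ and using Proposition 3.1(3) gives
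$$|e_j^{(0)}|\le C(|w_j|+|w_0|).\tag{14}$$
The right side has $L^x$ norm at most $Cd\le C\rho$.

*Later stages: the noise-free part.* Write $N=N_\ell$, $N'=QN$, $J=J_j$ and $e_m=e_m^{(\ell-1)}$. Sums over $k$ run over $B_\ell$. Put $V=\sum_kk^2|c_k|^2\ge cN^{2-2\alpha}$ and
$$G(v)=\frac1{|J|}\sum_{l\in J}\sum_kk|c_k|^2\sin\big(k(v-e_l)\big).$$
For $|v|\le0.55/N'$ and a locked curve $l$, we have $|k(v-e_l)|\le0.6$. On this interval, therefore,
$$G'(v)\ge V\big((1-\beta)\cos0.6-\beta\big)\ge V/2.$$
Also $|G(0)|\le V/(20N')+\beta V/N=V/(10N')$. So $G$ has a unique zero $v_*$ in the interval, and $|v_*|\le1/(5N')$.

For $m\in\{0,j\}\setminus J$, write $F_m(u)=G(e_m+u)+R_m(e_m+u)$ and $R_m^*=\sup_{|v|\le1/N'}|R_m(v)|$. The point $v_*-e_m$ lies in the search window, so $|F_m(\hat u_m)|\le R_m^*$. Hence $|G(e_m+\hat u_m)|\le2R_m^*$. Since $|e_m+\hat u_m|\le0.55/N'$, we get
$$|e_m+\hat u_m-v_*|\le4R_m^*/V.$$
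Because $e_0=0$,
$$e_j^{(\ell)}=(e_j+\hat u_j-v_*)-(e_0+\hat u_0-v_*).$$
When $M=1$ we have $v_*=0=\hat u_0$, and the second bracket vanishes. It remains to bound $R_m^*$ for $m\notin J$.

*The remainder.* By (5), $S_k=P_k+\tilde A_k+\eta|J|^{-1/2}Z'_k$, where $P_k=c_k|J|^{-1}\sum_{l\in J}e^{\mathrm ike_l}$. Here $|P|\le CN^{-\alpha}$ and $|\tilde A|\le Cn^{-\alpha}\le CN^{-\alpha}$. Conditionally, $Z'$ is a standard complex normal vector independent of $(Z_{k,m})_k$. We have
$$R_m(v)=\operatorname{Im}\sum_kke^{\mathrm ikv}U_k,\qquad U_k=(c_k+A_{k,m}+\eta Z_{k,m})\overline{S_k}-c_k\overline{P_k}.$$
For fixed multipliers $|\mu_k|\le1$, the sum $\sum_k\mu_kU_k$ has three parts.

- The deterministic part is at most $Cn^{-\alpha}N^{-\alpha}$, by the Cauchy–Schwarz inequality.
- The Gaussian part has standard deviation at most $C\eta N^{-\alpha}$.
- The last part is $\eta^2|J|^{-1/2}\sum_k\mu_kZ_{k,m}\overline{Z'_k}$. Condition on $Z'$, and use $|J|\ge M/2$ and $\||Z'|\|_{(x)}\le C(\sqrt N+\sqrt x)$. Its $L^x$ norm is at most $C\eta^2\sqrt{x/M}\,(\sqrt N+\sqrt x)\le C(q\sqrt N+d^2)$.

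As $\rho\le1$, these bounds give
$$\Big\|\sum_k\mu_kU_k\Big\|_{(x)}\le C(dN^{-\alpha}+q\sqrt N+d^2)\le CN^{-2\alpha}\rho.$$
Finally, $R_m^*\le|R_m(0)|+\int_{-1/N'}^{1/N'}|R_m'(v)|\,dv$. Minkowski's inequality gives $\|R_m^*\|_{(x)}\le CN^{1-2\alpha}\rho$, and division by $V$ proves (13). ∎

### C. Proof of Proposition 3.3

Since $(N_\ell/n)^\alpha\le\rho_*\le1/(2Q)$, we have $N_{\ell+1}\le n/2$. For $0\le l\le\ell$, put $x_l=xQ^{2\alpha(\ell-l)}$. By (6), $\rho_\alpha(N_l,x_l)\le\rho_*$. Since $Q^{2\alpha}\ge2$, also $\sum_le^{-x_l}\le2e^{-x}$.

Say that curve $m\ge1$ *fails* at stage $l$ if $|e_m^{(l)}|>C_1\rho_\alpha(N_l,x_l)/N_l$. By the choice of $\rho_*$, a curve that does not fail at stage $l$ is locked for stage $l+1$. Curve $0$ is always locked. Let $\mathcal L_l$ be the set of curves that fail at some stage up to $l$, with $\mathcal L_{-1}=\emptyset$.

If $m\notin\mathcal L_{l-1}$ and $|\mathcal L_{l-1}|\le\beta M/2$, then $\mathcal G_{m,l}$ holds, because $|J_m|\ge M/2$. Let $\mathcal L^*$ be the set of curves whose first failure occurs at a stage $l\le\ell$ with $|\mathcal L_{l-1}|\le\beta M/2$. Proposition 3.2 gives $\mathbb P(m\in\mathcal L^*)\le2e^{-x}$ for each $m$. By Markov's inequality,
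$$\mathbb P(|\mathcal L^*|>\beta M/2)\le4e^{-x}/\beta.$$
On the complementary event, induction on $l$ shows that $\mathcal L_l\subset\mathcal L^*$ for all $l\le\ell$. Thus $\mathbb P(j\in\mathcal L_\ell)\le(2+4/\beta)e^{-x}$. As $x_\ell=x$, this is the claim. ∎

### D. Proof of Proposition 3.4

We compare two mixtures over shapes with random phases. Fix an even integer $p>1/\alpha$.

*Step 1: a bound for $\tau$.* For a trigonometric polynomial $g$ of degree at most $R$,
$$\tau(g;w)\le C\min\{Rw,(Rw)^{1/p}\}\,\|g\|_p.\tag{15}$$
To see this, let $I=(t-w,t+w)$. If $Rw\le1$, bound the oscillation on $I$ by $\int_I|g'|$ and use Bernstein's inequality $\|g'\|_p\le R\|g\|_p$. If $Rw>1$, bound it by $2\sup_I|g|$ and use
$$\sup_I|g|^p\le\frac1{2w}\int_I|g|^p+p\int_I|g|^{p-1}|g'|.$$
The mean of the right side over $t$ is at most $(1+2pRw)\|g\|_p^p$, which proves (15).

Fix an even, Lipschitz, $2\pi$-periodic function $\chi$ with $0\le\chi\le1$ and $\chi(0)=1$, vanishing outside $(-T/40,T/40)+2\pi\mathbb Z$. For $g$ of degree at most $n$, we have $\|(\chi(n\cdot)g)'\|_p\le Cn\|g\|_p$ and $|\chi(n\cdot)g|\le|g|$. The same two arguments therefore give
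$$\tau(\chi(n\cdot)g;w)\le C(nw)^\alpha\|g\|_p.\tag{16}$$

*Step 2: a random shape.* Suppose first that $\alpha<1$. Let the $\phi_k$ be independent uniform phases, put $b_k=bk^{-\alpha-1/2}$, and define
$$s_\phi(t)=2\sum_{1\le k<n/2}b_k\cos(kt+\phi_k)+W(t),\qquad W(t)=2b\sum_{l\ge0}(2^ln)^{-\alpha}\cos(2^lnt).$$
For every $R\ge1$, the squared Fourier coefficients with frequencies in $[R/2,2R]$ sum to at least $b^2R^{-2\alpha}/4$. If $R<n/2$, this follows from the integers in $[R/2,R]$. Otherwise some $2^ln$ lies in $[R,2R]$.

Taking $R=1/|w|$ for $|w|\le1$, and using the frequency $k=1$ for $1<|w|\le T$, we obtain $\|s_\phi(\cdot+w)-s_\phi\|\ge c(T)\,b|w|^\alpha$. Choose $b=2a/c(T)$.

Let $g_l$ be the part of the first sum with $2^l\le k<2^{l+1}$. Khintchine's inequality gives $\mathbb E\|g_l\|_p\le Cb2^{-l\alpha}$. Polynomials of degree $R$ satisfy $\|g\|_p\le CR^{1/2-1/p}\|g\|_2$. Hence $\phi\mapsto\|g_l\|_p$ is Lipschitz with constant $Cb2^{-l\alpha}2^{-l/p}$. By the Poincaré inequality on the torus, its variance is at most the square of that constant.

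Chebyshev's inequality, summed over $l$, now shows that for a large $C_4=C_4(\alpha)$ the event
$$\Omega=\{\|g_l\|_p\le C_4b2^{-l\alpha}\text{ for all }l\}$$
has probability at least $3/4$. On $\Omega$, sum (15) over the $g_l$ and over the terms of $W$. Since $1/p<\alpha<1$, the sums are geometric and give $\tau(s_\phi;w)\le C(\alpha)\,bw^\alpha$.

For $\alpha=1$, take $b_1=b$, all other $b_k$ equal to zero, and $W=0$. Both bounds on the moduli then hold for every phase, and $\Omega$ is the sure event.

*Step 3: two hypotheses.* Let $v_\phi$ be the part of the first sum with $k<N$. Define
$$s_\pm(t)=s_\phi(t\pm h)+\chi(nt)\big[v_\phi(t)-v_\phi(t\pm h)\big].$$
The bracket is zero if $N=1$. In general, on $\Omega$, Bernstein's inequality bounds its $L^p$ norm by $ChN^{1-\alpha}$. For $\kappa_0$ small, (16) shows that the added term has $\tau(\cdot\,;w)\le aw^\alpha$ for all $w>0$. Hence $s_\pm\in\mathcal S_\alpha$ on $\Omega$, provided that $L\ge C(\alpha)b+a$.

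Let $\Xi$ be the set of $\xi\in[T/4,3T/4]$ with $\chi(n(\xi+h))=\chi(n(\xi-h))=0$. Each sign excludes at most $nT/(4\pi)+2$ intervals of length $T/(20n)$, whose total length is at most $T/8$. Thus $\Xi$ has measure at least $T/4$. Let $\xi_1,\dots,\xi_M$ be uniform on $\Xi$, independent of each other and of $\phi$.

Under $\mathbb P_\pm$, the shape is $s_\pm$ and the shifts are $\theta_j=\xi_j\pm h$. Their density is at most $4/T$ and is supported in $[0,T]$. For $j\ge1$, the definition of $\Xi$ gives
$$s_\pm(t_i-\theta_j)=s_\phi(t_i-\xi_j)$$
under both signs. Since $W$ is even and $2\pi/n$-periodic, the reference curve has mean
$$s_\pm(t_i)=v_\phi(t_i)+2\sum_{N\le k<n/2}b_k\cos(kt_i+\phi_k\pm kh)+W(h).$$

*Step 4: the divergence.* Let $\mathcal Y$ consist of the data and $\xi_1,\dots,\xi_M$. Given the $\xi_j$, the blocks $(Y_{k,j})_{0\le j\le M}$, $0\le k\le n/2$, are independent. Only those with $N\le k<n/2$ depend on the sign. For such $k$, apply an orthogonal transformation to $(e^{\mathrm ik\xi_j}Y_{k,j})_{j\ge1}$ and divide by $\eta$. The block becomes independent pure noise together with the pair
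$$\big(ue^{\mathrm i(\phi_k\pm kh)}+Z,\ ve^{\mathrm i\phi_k}+Z'\big),\qquad u=b_k/\eta,\quad v=\sqrt M\,u.$$
Put $z=|e^{\mathrm ikh}-e^{-\mathrm ikh}|^2\le4\min\{1,k^2h^2\}$. By convexity, the Kullback–Leibler divergence between the two laws of the pair is at most $u^2z$.

When $v\le1$, the usual second moment computation for Gaussian mixtures gives a better bound. Let $p_\pm$ be the densities of the pair with respect to the law of $(Z,Z')$. Jensen's inequality gives $p_\pm\ge e^{-u^2-v^2}\ge e^{-2}$. With $H(y)=\sum_{m\ge0}y^m/(m!)^2$, Gaussian integration followed by averaging over the phases gives
$$\int p_\pm^2=H\big((u^2+v^2)^2\big),\qquad\int p_+p_-=H\big((u^2+v^2)^2-u^2v^2z\big).$$
The divergence is then at most $\int(p_+-p_-)^2/p_+\le2e^2H'(4)u^2v^2z$. In all cases it is at most $Cu^2\min\{1,v^2\}z$. Summing over $k$,
$$\mathrm{KL}(\mathbb P_-^{\mathcal Y}\,\|\,\mathbb P_+^{\mathcal Y})\le C\mathcal K.$$

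*Step 5: restriction to $\Omega$.* Let $\mathcal B_\pm$ be the event that $|\hat\theta_j-(\xi_j\pm h)|\ge h$ for at least half of the indices $j$. These events depend only on $\mathcal Y$, and at least one of them always occurs. If $\mathbb P_-(\mathcal B_-)\ge1/2$, then $\mathbb P_-(\mathcal B_-\cap\Omega)\ge1/4$.

Otherwise $\mathbb P_-(\mathcal B_+)\ge1/2$. Define a law $\mathbb Q$ for $(\phi,\mathcal Y)$ by
$$\frac{d\mathbb Q}{d\mathbb P_+}=\frac{d\mathbb P_-^{\mathcal Y}}{d\mathbb P_+^{\mathcal Y}}(\mathcal Y).$$
Then $\mathbb Q(\mathcal B_+)\ge1/2$ and $\mathrm{KL}(\mathbb Q\|\mathbb P_+)\le C\mathcal K$.

Both $\mathbb P_+$ and $\mathbb P_-$ are invariant under adding an angle $\omega_k$ to each $\phi_k$ and multiplying $Y_{k,j}$ by $e^{\mathrm i\omega_k}$ for all $j$. The likelihood ratio above is therefore invariant, and so is $\mathbb Q$. It follows that $\phi$ is still uniform under $\mathbb Q$. Hence $\mathbb Q(\Omega)\ge3/4$ and $\mathbb Q(\mathcal B_+\cap\Omega)\ge1/4$. The inequality $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(B)\log(1/\mathbb P(B))-\log2$ now gives
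$$\mathbb P_+(\mathcal B_+\cap\Omega)\ge e^{-4C\mathcal K}/16.$$

In either case, some sign and some fixed $\phi\in\Omega$ give the corresponding event at least this conditional probability. That shape belongs to $\mathcal S_\alpha$, and $\Pi(h/2)\ge1/2$ on the event. ∎

### E. Proof of Theorem 3.3

Write $t=2n^{-\delta}$, so that $\Psi_n=t^2\|s'\|^2/(2\eta^2)$. Let $\kappa>0$ be small in terms of $\gamma$.

*Part 1.* Let $Q_n=\lceil\log n\rceil$, and define $w_m$ as in Appendix B with this cut-off. Adding frequencies preserves Proposition 3.1(3), so (14) holds for large $n$ with a constant independent of $n$.

The event $\mathcal E=\{|w_0|\le n^{-1/2}\log n\}$ has probability tending to one. Since $\eta\sqrt{Q_n}+1/n=o(t)$, Gaussian concentration gives a constant $B$ with $\mathbb P(|w_j|>Bt)\le e^{-\Psi_n}$. On $\mathcal E\cap\{|w_j|\le Bt\}$, the error $e=e_j^{(0)}$ is $O(t)$.

Put $g=(\mathrm ikc_k)_{1\le k<Q_n}$ and $Z=(Z_{k,j})_{1\le k<Q_n}$. Then $|g|^2\to\|s'\|^2/2$. Since $Q_nt\to0$, a Taylor expansion shows that, on the same event and uniformly for $u=O(t)$, the criterion at $\theta_j+u$ equals
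$$|ug+\eta Z|^2+o(t^2).$$
The remainder has a deterministic bound that does not depend on $j$. The point $\theta_j+(1-\kappa)e$ belongs to $[0,T]$. Comparing it with the minimizer gives
$$(1-\kappa/2)\,e^2|g|^2\le\eta\,|e|\,|\operatorname{Re}\langle g,Z\rangle|+o(t^2).$$
For large $n$, the inequality $|e|>t$ therefore implies $\eta|\operatorname{Re}\langle g,Z\rangle|\ge(1-\kappa)t|g|^2$. The variable $\operatorname{Re}\langle g,Z\rangle$ is centred normal with variance $|g|^2/2$. Hence
$$\mathbb E[\Pi(t)\mathbf 1_{\mathcal E}]\le e^{-\Psi_n}+2\exp\{-(1-\kappa)^2t^2|g|^2/\eta^2\}\le e^{-(1-\gamma/2)\Psi_n}.$$
Markov's inequality completes this part.

*Part 2.* Given the data, the shifts are independent, and the conditional law of $\theta_j$ depends only on $y_j$. For any estimator, the events $\{|\hat\theta_j-\theta_j|>t\}$ are therefore conditionally independent, with probabilities at least
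$$\pi_j=\inf_u\mathbb P(|\theta_j-u|>t\mid y_j).$$
The $\pi_j$ are independent and identically distributed in $[0,1]$. We bound their mean $\bar\pi$ by the two-point argument of Ziv and Zakai [19].

Let $h=(2+\kappa)t$. No $u$ is within $t$ of both $\theta$ and $\theta+h$. If $p_\theta$ denotes the density of a curve with shift $\theta$, it follows that
$$2\bar\pi\ge\int\min\{f(\theta),f(\theta+h)\}\Big(\int\min\{p_\theta,p_{\theta+h}\}\Big)d\theta.$$
The inner integral equals $2\Phi(-D_\theta/(2\eta))$, where $\Phi$ is the normal distribution function and
$$D_\theta^2=\frac1n\sum_i\big(s(t_i-\theta)-s(t_i-\theta-h)\big)^2.$$
As $s$ is Lipschitz, $D_\theta\le\Delta(h)+O(1/n)\le h\|s'\|(1+o(1))$ uniformly in $\theta$. Also $\int\min\{f,f(\cdot+h)\}\to1$, by continuity of translation in $L^1$. Thus $\bar\pi\ge e^{-(1+\gamma/2)\Psi_n}$ for large $n$, and $M\bar\pi\to\infty$.

The variance of $\sum_j\pi_j$ is at most $M\bar\pi$. By Chebyshev's inequality, $\sum_j\pi_j\ge M\bar\pi/2$ with probability tending to one. A second application, conditionally on the data, gives $\Pi(t)\ge\bar\pi/4\ge e^{-(1+\gamma)\Psi_n}$ with probability tending to one. ∎
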